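# Self-Directed Complexity and Dimension Characterize Active Learning from Contrastive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum distance model, a learner queries an instance and receives its label together with a closest instance of the opposite label. Mansouri et al. showed that this oracle identifies thresholds and rectangles exactly, and that on finite domains the self-directed complexity $\mathrm{SD}$ gives a lower bound on the number of queries. We determine the sample complexity of every semi-algebraic, or more generally o-minimal, class of regular closed concepts. If the metric may be updated between queries, then in any fixed ambient dimension exact identification takes $\Theta(\mathrm{SD}+\dim)$ queries, where $\dim$ counts the real degrees of freedom of the class. This number is always finite. For every $\varepsilon>0$, a suitable fixed metric gives $\varepsilon$-approximation with $O(\mathrm{SD}+\dim)$ queries, independently of $\varepsilon$. For ReLU networks with $W$ parameters, of arbitrary depth and with arbitrary real weights, both sample complexities are $\Theta(W^2)$.

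## 1 Introduction

A contrastive example explains the label of an instance by exhibiting a similar instance with a different label. Mansouri, Simon, Singla, Chen and Zilles [17] introduced a framework for measuring how much such examples help an active learner. In their *minimum distance model*, each membership query is answered with the label and with a nearest point of the opposite label. The learner knows the metric. As in counterexample-guided synthesis, the metric may be a design choice, and in one variant it is updated after every query.

Two findings of [17] are the starting point of this paper. First, a threshold is identified exactly with one query and an axis-aligned rectangle with two, whereas no finite number of membership queries identifies either. Second, on a finite domain every metric requires at least $\mathrm{SD}/2$ queries, where $\mathrm{SD}$ is the mistake bound of self-directed learning [11]. This bound was matched, up to a constant, for classes of VC dimension 1 and, with changing metrics, for monotone DNFs. Two questions remain. Which geometric classes can be identified with finitely many contrastive examples? Is self-directed complexity the quantity that governs their number?

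Later work on the model treats half-spaces under perturbed examples [20] and shuffle ideals [18]. Closely related oracles are studied in model extraction, where counterfactuals recover linear classifiers [19] and decision trees [14] exactly. For ReLU networks, Dissanayake and Dutta [6] give probabilistic reconstruction guarantees that depend on the geometry of the target. Extraction of deep networks from ordinary queries [4, 21] relies on genericity of the weights. Region queries have been related to self-directed learning in [15], with bounds that grow with the size of the data pool. To our knowledge, none of these works gives a worst-case bound for exact identification of general geometric classes.

We answer both questions for *tame* classes. These include all classes over finite domains, polytopes and polynomial threshold functions of bounded complexity, and ReLU or sigmoid networks of bounded size. Our first contribution is that every tame class $\mathcal C$ over a domain in $\mathbb R^k$ satisfies

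$$\max\Big\{\frac{\mathrm{SD}(\mathcal C)}{3},\ \frac{\dim\mathcal C}{k}\Big\}\ \le\ \mathcal S_{\rm dyn}(\mathcal C)\ \le\ 4\big(\mathrm{SD}(\mathcal C)+\dim\mathcal C\big)\ <\ \infty .$$

Here $\mathcal S_{\rm dyn}$ is the sample complexity of exact identification with changing metrics, and $\mathrm{SD}$ is extended to infinite classes through their finite subclasses. Our second contribution is that one fixed metric, depending on $\mathcal C$ and $\varepsilon$, achieves $\varepsilon$-approximation within essentially the same bound. Our third is a tight bound for ReLU networks, without any genericity assumption. It rests on a result in the classical self-directed model: every finite family of networks with $W$ parameters can be learned with $O(W^2)$ mistakes, whatever the precision of the weights.

| | changing metrics, exact | best fixed metric, small $\varepsilon$ |
|---|---|---|
| tame classes on $[0,1]^k$ | $\Theta(\mathrm{SD}+\dim)$ for fixed $k$ | $\Omega(\mathrm{SD})$, $O(\mathrm{SD}+\dim)$ |
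| ReLU networks, $W\ge k$ parameters | $\Theta(W^2)$ | $\Theta(W^2)$ |

*Table 1: Sample complexity in the minimum distance model, for $k\ge2$. Membership queries alone need $\Omega(1/\varepsilon)$ queries for ReLU networks, which can represent thin slabs.*

As in [17], we count queries rather than computation, and the oracle's answers are exact.

## 2 Models of Learning and Tame Classes

Fix an o-minimal expansion of the real field. "Definable" means definable in this structure with real parameters. The reader may take it to mean "semi-algebraic"; adding the exponential function also gives an o-minimal structure [23]. We use the following standard facts [7].

- **(O1)** Definable sets have a dimension, with $\dim\emptyset=-\infty$. It is preserved by definable bijections and by closure. A definable subset of $\mathbb R^j$ has dimension below $j$ iff it has empty interior, and then it has measure zero. The dimension of the members of a definable family is a definable function of the parameter. If all fibers of a definable surjection $A\to B$ have dimension at most (exactly) $a$, then $\dim A$ is at most (exactly) $a+\dim B$.
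- **(O2)** Definable families of nonempty sets have definable choice functions. Definable equivalence relations have definable sets of representatives.
- **(O3)** A compact definable set has a finite definable triangulation in which finitely many given definable subsets are unions of open simplices. If these subsets range over a definable family, the number of simplices can be bounded uniformly, by the trivialization theorem.
- **(O4)** Definable families have finite VC dimension.

The domain $\mathcal X\subseteq\mathbb R^k$ is nonempty, compact and definable, and all topological notions are relative to $\mathcal X$. We identify a concept $C\subseteq\mathcal X$ with its indicator function. It is *regular* if it is the closure of its interior. For regular $C$, put

$$K_1(C)=C,\qquad K_0(C)=\overline{\mathcal X\setminus C},\qquad \partial C=K_0(C)\cap K_1(C).$$

Each $K_b(C)$ is the closure of an open set on which $C\equiv b$, and $\partial C$ is nowhere dense. We have $C\equiv b$ on an open set iff that set misses $K_{1-b}(C)$. A regular concept is determined by its labels on a dense set. For the target concept $C^*$ we write $K_b=K_b(C^*)$.

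**Definition 1.** A nonempty class $\mathcal C=\{C_\theta\mid\theta\in\Theta\}$ of regular concepts is *tame* if $\Theta$ and $\{(\theta,x)\mid x\in C_\theta\}$ are definable. By (O2) we may take $\theta\mapsto C_\theta$ to be injective, and we then identify concepts with their parameters. We set $\dim\mathcal C=\dim\Theta$.

By (O1), $\dim\mathcal C$ does not depend on the injective parametrization, and it is at most the number of real parameters in any parametrization. Every nonempty class over a finite domain is tame and has dimension 0.

**Minimum distance model.** A metric $d$ on $\mathcal X$ is *continuous* if it is continuous on $\mathcal X\times\mathcal X$. By compactness, it then induces the usual topology. On query $x$, the oracle returns $b=C^*(x)$, an adversarially chosen minimizer $x'$ of $d(x,\cdot)$ over $K_{1-b}$, and the label $C^*(x')$. If $K_{1-b}$ is empty, it returns a dummy symbol $\omega$ in place of $x'$. This is the oracle that [17] defines through Cauchy sequences.

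The version space consists of the concepts that could have produced the answers seen so far. The target is *identified* when the version space is $\{C^*\}$. On $[0,1]^k$, it is *$\varepsilon$-approximated* when every concept in the version space differs from $C^*$ on a set of volume at most $\varepsilon$. The optimal worst-case numbers of queries are $\mathcal S_d(\mathcal C)$ and $\mathcal S_d(\mathcal C,\varepsilon)$.

**Dynamic metrics.** Following [17, Section 4], we also let the learner and the oracle agree on a new metric before each query, as a function of the interaction so far. We require these metrics to be continuous and definable. The resulting complexity of exact identification is $\mathcal S_{\rm dyn}(\mathcal C)$.

**Self-directed learning.** On a finite domain, a self-directed learner [11] repeatedly selects a new instance, predicts its label, and is told the correct label, until the whole domain is labeled. Its cost is the worst-case number of wrong predictions.

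**Definition 2.** Let $F$ be a finite class of regular concepts. Group the points of $\mathcal X\setminus\bigcup_{C\in F}\partial C$ by their label vectors $(C(x))_{C\in F}$. The groups are the *atoms* of $F$. They are finitely many disjoint open sets with dense union. Let $\mathrm{SD}(F)$ be the optimal self-directed cost of $F$ on the domain of atoms, with $\mathrm{SD}(\emptyset)=-1$. For an infinite class, let $\mathrm{SD}(\mathcal C)$ be the supremum of $\mathrm{SD}(F)$ over finite $F\subseteq\mathcal C$.

**Remark 3.** Duplicating an instance does not change the self-directed cost. Hence Definition 2 agrees with [11] on finite domains, and $\mathrm{SD}$ is monotone under inclusion. Moreover, $\mathrm{SD}(\mathcal C)=0$ iff $|\mathcal C|=1$. We also use the familiar recursion (cf. [2, 5]). Suppose $|F|\ge2$, and for every atom on which $F$ is not unanimous, both labels leave a subclass with $\mathrm{SD}\ge t$. Then $\mathrm{SD}(F)\ge t+1$, since an adversary can contradict the first prediction made on such an atom.

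## 3 Sample Complexity Under Dynamic Metrics

**Theorem 4.** *Every tame class satisfies $\mathcal S_{\rm dyn}(\mathcal C)\le4(\mathrm{SD}(\mathcal C)+\dim\mathcal C)$.*

The learner keeps a definable class $V$ that contains the version space. It cuts the domain into cells in which any boundary point of the target would lower $\dim V$. It then runs a self-directed strategy on whole cells. Four queries either expose such a boundary point or lower $\mathrm{SD}(V)$. Neither kind of progress undoes the other, so the two terms add.

We first note that one query can minimize a function over either label.

**Lemma 5.** *Let $\varphi:\mathcal X\to\mathbb R$ be continuous and definable, with a unique minimizer $a$, and let $b\in\{0,1\}$. One query under a continuous definable metric yields a minimizer of $\varphi$ over $K_b$, or shows that $K_b=\emptyset$.*

*Proof.* Define $\Phi:\mathcal X\to\mathbb R^{k+1}$ by
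$$\Phi(x)=(\varphi(x)-\varphi(a))\,\frac{(x,1)}{\|(x,1)\|}.$$
Only $a$ is mapped to $0$, and any other $x$ is determined by the direction of $\Phi(x)$. So $d(x,y)=\|\Phi(x)-\Phi(y)\|$ is a continuous definable metric, and $d(a,\cdot)=\varphi-\varphi(a)$. Query $a$. If its label is $b$, then $a$ is the desired point. Otherwise the oracle's response supplies it. □

Thus each of our dynamic metrics is the Euclidean distance after an embedding into $\mathbb R^{k+1}$.

For a definable $V\subseteq\mathcal C$ and $z\in\mathcal X$, let $V_z=\{C\in V\mid z\in\partial C\}$.

**Lemma 6.** *Let $V\subseteq\mathcal C$ be nonempty and definable, and let $I\subseteq\mathcal X$ be definable and nowhere dense. There are finitely many disjoint open subsets of $\mathcal X$, called cells, that avoid $I$ and have dense union, such that:*

1. *each cell is definably homeomorphic to an open unit ball of some dimension, possibly 0;*
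2. *$\dim V_z<\dim V$ for every point $z$ of every cell.*

*Proof.* The set $Z(V)=\{z\mid\dim V_z=\dim V\}$ is definable. Triangulate $\mathcal X$ compatibly with $Z(V)$ and $I$, and take the maximal open simplices as cells. They are open in $\mathcal X$ and have dense union. None lies in $I$, so all avoid $I$.

Suppose a cell $\sigma$ lies in $Z(V)$, and consider $\{(z,C)\in\sigma\times V\mid z\in\partial C\}$. Projecting to $\sigma$ shows that this set has dimension $\dim\sigma+\dim V$. But every $\partial C\cap\sigma$ is nowhere dense in $\sigma$, so projecting to $V$ gives a smaller dimension. Hence all cells avoid $Z(V)$. □

In this section $I=\emptyset$. A *bump* on a cell $\sigma$ is a continuous function $\psi:\mathcal X\to[0,1]$ that is positive exactly on $\sigma$ and has exactly one local maximum in $\sigma$, of value 1. We call this point the *center*. If $h$ is the homeomorphism from Lemma 6, then $1-\|h\|$, extended by zero, is a definable bump. It is continuous because its superlevel sets at positive levels are compact.

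Let the cells be $\sigma_1,\dots,\sigma_M$, with bumps $\psi_i$ and centers $c_i$. For nonempty $J\subseteq[M]$, the *probe* $(J,b)$ asks for a minimizer of
$$\varphi=-\sum_{i\in J}2^{-i}\psi_i$$
over $K_b$. The unique global minimizer of $\varphi$ is $c_{\min J}$, so a probe costs one query by Lemma 5.

**Lemma 7.** *The probe $(J,b)$ has one of three outcomes, and the learner can tell which.*

1. *It is* clean: *$C^*\equiv1-b$ on $\sigma_i$ for all $i\in J$.*
2. *It* hits *some $j\in J$: $c_j\in K_b$, and $c_i\notin K_b$ for all $i\in J$ with $i<j$.*
3. *It returns a point of $\partial C^*$ that lies in a cell.*

*Proof.* The function $\varphi$ is negative exactly on $\bigcup_{i\in J}\sigma_i$. If no point of this union is returned, then $K_b$ misses it and the probe is clean. If $c_j$ is returned for some $j\in J$, the probe hits $j$, because $\varphi(c_i)<\varphi(c_j)$ for $i<j$ in $J$. Any other returned point of the union is not a local minimum of $\varphi$. It is therefore not interior to $K_b$, and so lies in $\partial C^*$. □

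The next lemma lifts self-directed learning from instances to cells. Note that the concepts need not be constant on the cells.

**Lemma 8.** *Let $0\le t=\mathrm{SD}(V)<\infty$. The cells can be ordered as $\sigma_1,\dots,\sigma_M$ and given labels $\beta_1,\dots,\beta_M$ so that, for every $j$, the class*
$$V^{(j)}=\{C\in V\mid C\equiv\beta_i\text{ on }\sigma_i\text{ for all }i<j,\ \ C\equiv1-\beta_j\text{ on }\sigma_j\}$$
*satisfies $\mathrm{SD}(V^{(j)})<t$.*

*Proof.* Suppose the first $j-1<M$ cells and labels have been chosen. Let $V'$ consist of the concepts in $V$ that are identically $\beta_i$ on $\sigma_i$ for all $i<j$. Assume that no choice of $\sigma_j$ and $\beta_j$ works. Then for every remaining cell $\sigma$ and both labels $b$, there is a finite $F_{\sigma,b}\subseteq V'$ with $\mathrm{SD}(F_{\sigma,b})\ge t$ whose members are identically $b$ on $\sigma$. Let $F$ be the union of these classes. It is finite, and $|F|\ge2$.

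Let $A$ be an atom of $F$ on which $F$ is not unanimous. Being open, $A$ meets some cell $\sigma$. This is a remaining cell, since all members of $F$ agree on $\sigma_1,\dots,\sigma_{j-1}$. The members of $F$ with label $b$ on $A$ therefore include $F_{\sigma,b}$. Remark 3 gives $\mathrm{SD}(F)\ge t+1$, contradicting $F\subseteq V$. □

*Proof (of Theorem 4).* Assume $\mathrm{SD}(\mathcal C)<\infty$, and start with $V=\mathcal C$. While $|V|>1$, the learner applies Lemmas 6 and 8 to $V$ and performs the round below. To *test* labels $\gamma_1,\dots,\gamma_j$ means to run the two probes $(\{i\le j\mid\gamma_i\ne b\},b)$ for $b=0,1$. An empty probe is skipped and counts as clean. Whenever a point $z\in\partial C^*$ is found in a cell, the learner replaces $V$ by $V_z$ and ends the round.

1. Test $\beta_1,\dots,\beta_M$. If both probes are clean, the target is known on a dense set and the learner stops. Otherwise let $j$ be the smallest index that is hit. By Lemma 7, $c_j\in K_{1-\beta_j}$, and $c_i\notin K_{1-\beta_i}$ for all $i<j$.
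2. Test $\beta_1,\dots,\beta_{j-1},1-\beta_j$. By Step 1, no index below $j$ can be hit. If $j$ is hit, then $c_j\in K_0\cap K_1$ is a boundary point in a cell. If both probes are clean, replace $V$ by $V^{(j)}$.

The class $V$ stays definable. It contains the version space, since our deductions hold for every concept that could have produced the answers. Each round uses at most four queries, and it either identifies the target or lowers $\mathrm{SD}(V)+\dim V$. This sum is at least 1 as long as $|V|>1$. Hence there are at most $\mathrm{SD}(\mathcal C)+\dim\mathcal C$ rounds. □

A cruder learner shows that the complexity is always finite.

**Proposition 9.** *Every tame class satisfies $\mathcal S_{\rm dyn}(\mathcal C)<\infty$.*

*Proof.* In each round, run the probes $(\{i\},0)$ and $(\{i\},1)$ for every cell. If each cell has a clean probe, the target is identified. Otherwise some cell has none, and we obtain a boundary point $z$ in it (its center, if both probes hit). Replace $V$ by $V_z$.

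With $p=\dim\mathcal C$, there are at most $p+1$ rounds. In each of them, $V=\{C\mid z_1,\dots,z_r\in\partial C\}$ for some $r\le p$. The sets $Z(V)$ thus range over finitely many definable families. By (O3), the number of cells can be bounded independently of the answers. □

## 4 Sample Complexity Under a Fixed Metric

On a continuous domain, the location of the query can take over the role of the metric updates. In this section $\mathcal X=[0,1]^k$ with $k\ge2$, and $p=\dim\mathcal C$.

**Theorem 10.** *For every tame class $\mathcal C$ and every $\varepsilon>0$, there is a continuous metric $d$ with*
$$\mathcal S_d(\mathcal C,\varepsilon)\le4\,\mathrm{SD}(\mathcal C)+6\dim\mathcal C+3 .$$
*The learner exactly identifies every target whose volume lies strictly between $\varepsilon/2$ and $1-\varepsilon/2$.*

We need three lemmas, which are proved in the appendix.

**Lemma 11.** *There are $\eta\in(0,1]$ and a finite family of more than $p$ disjoint open balls $B_y=B(y,2\eta)\subseteq\mathcal X$, $y\in Y$, such that for every $C\in\mathcal C$ and $b\in\{0,1\}$:*

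1. *$\partial C$ meets at most $p$ of the balls;*
2. *if $K_b(C)$ has volume above $\varepsilon/2$, then it meets more than $p$ of them.*

Choose a nondegenerate closed segment $I_y\subseteq B(y,\eta)$ for each $y$. Their union $I$ is nowhere dense because $k\ge2$. Let $\Lambda$ be the set of 1-Lipschitz functions $\mathcal X\to[-1,1]$ that vanish on $I$.

**Lemma 12.** *There is a continuous metric $d$ with the following property. For every $y\in Y$ and $\varphi\in\Lambda$, some point $a=a(y,\varphi)\in I_y$ satisfies $d(a,z)\le14+\varphi(z)$ for all $z$, with equality whenever $z\notin B_y$.*

**Lemma 13.** *Every nonempty connected open set $\sigma\subsetneq\mathcal X$ carries a Lipschitz bump.*

*Proof (of Theorem 10).* Use the metric of Lemma 12. Call $B_y$ a *$b$-anchor* if $C^*\equiv b$ on it. Such a ball misses $K_{1-b}$. Hence, for any $\varphi\in\Lambda$, the query $a(y,\varphi)$ minimizes $\varphi$ over $K_{1-b}$. We first look for an anchor of each label.

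For an open set $O$, let $\varphi_O=-\min\{1,\operatorname{dist}(\cdot,I\cup(\mathcal X\setminus O))\}\in\Lambda$. This function is negative exactly on $O\setminus I$. By regularity, $K_b$ meets $O$ iff it meets $O\setminus I$.

To *examine* $B_y$, query $a=a(y,\varphi_{B_y})$. The distance from $a$ is below 14 on $B_y\setminus I$ and equals 14 outside $B_y$. So a contrastive example in $B_y$ is returned iff $B_y$ is not an anchor. In that case $B_y$ meets $\partial C^*$, because it is connected, and we discard it. At most $p$ balls are ever discarded.

Examine balls until one is an anchor, say of label $b$. Then repeat the following step. Let $O$ be the union of the unexamined balls, and use the anchor to minimize $\varphi_O$ over $K_{1-b}$.

- If no point of $O$ is returned, then for every $C$ in the version space, $K_{1-b}(C)$ meets only discarded balls. Its volume is therefore at most $\varepsilon/2$. The target is $\varepsilon$-approximated, and we stop.
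- Otherwise examine the ball that contains the returned point. Either it is discarded or it is a $(1-b)$-anchor.

After at most $1+2(p+1)$ queries, we have stopped or found both anchors. In the latter case, run the learner of Theorem 4, with cells that avoid $I$ and with the bumps of Lemma 13. Definability of the bumps was needed only for Lemma 5, which we now bypass. Each probe function has a positive multiple in $\Lambda$, so each probe is one query in the appropriate anchor. The target is identified after at most $4(\mathrm{SD}(\mathcal C)+p)$ further queries. □

## 5 Lower Bounds

### 5.1 Bounds in Terms of Self-Directed Complexity and Dimension

The first bound adapts the simulation argument of [17] to continuous domains, where boundary points cost one additional mistake per query.

**Theorem 14.** *Let $F$ be a finite class of regular concepts. If $F$ can be identified with $q$ queries under continuous metrics, fixed or changing, then $\mathrm{SD}(F)\le3q$.*

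*Proof.* For $C\in F$, the set $K_b(C)$ is the union of the closures of the atoms with label $b$. A self-directed learner can therefore find $C^*(x)$ for any $x$ with at most one mistake. It predicts 0 on the atoms whose closures contain $x$, until it sees the label 1 or runs out of atoms. Here and below, labels that are already known are simply looked up.

Given $b=C^*(x)$, it sorts the atoms $A$ by $\min_{z\in\overline A}d(x,z)$ and predicts $b$ until it sees the label $1-b$. A nearest point $x'$ in the closure of that atom is a valid contrastive example. If there is no such atom, the answer is $\omega$. This costs at most one mistake, and finding $C^*(x')$ costs at most one more. After $q$ simulated queries, the target is known. □

**Theorem 15.** *Every tame class over $\mathcal X\subseteq\mathbb R^k$ satisfies $\mathcal S_{\rm dyn}(\mathcal C)\ge\dim\mathcal C/k$.*

*Proof.* The oracle keeps a definable subset $V$ of the version space, initially $\mathcal C$. Given a query and a definable metric, (O2) provides a definable map that sends each $C\in V$ to a valid answer. The set of answers has dimension at most $k$. By (O1), some fiber has dimension at least $\dim V-k$. The oracle gives that answer and replaces $V$ by the fiber. After fewer than $\dim\mathcal C/k$ queries, $V$ is still infinite. □

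Theorem 14 and Proposition 9 show that $\mathrm{SD}(\mathcal C)$ is finite. Together with Theorems 4 and 15, this gives the characterization.

**Corollary 16.** *Every tame class over $\mathcal X\subseteq\mathbb R^k$ satisfies*
$$\max\{\mathrm{SD}(\mathcal C)/3,\ \dim\mathcal C/k\}\le\mathcal S_{\rm dyn}(\mathcal C)\le4(\mathrm{SD}(\mathcal C)+\dim\mathcal C)<\infty .$$
*On $[0,1]^k$, for all sufficiently small $\varepsilon$, every continuous metric $d$ satisfies $\mathcal S_d(\mathcal C,\varepsilon)\ge\mathrm{SD}(\mathcal C)/3$.*

For the last claim, take a finite $F\subseteq\mathcal C$ with $\mathrm{SD}(F)=\mathrm{SD}(\mathcal C)$. Distinct regular concepts differ on a set of positive volume, so for small $\varepsilon$ an $\varepsilon$-approximation identifies the target within $F$.

On finite domains $\dim\mathcal C=0$, so the self-directed lower bound of [17] for dynamic metrics is tight up to a constant for *every* class. On continuous domains the dimension term is needed, and its true coefficient depends on the class.

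**Example 1.** Let $k\ge2$, and consider the concepts $\{x\in[0,1]^k\mid x_2\le P(x_1)\}$, where $P$ is a polynomial of degree below $p$ that maps $[0,1]$ into $(0,1)$. Finitely many such polynomials take distinct values at some $x_1$. Predicting 1 along increasing $x_2$ at that $x_1$ shows $\mathrm{SD}=1$. Yet at least $p/2$ queries are needed: in the proof of Theorem 15, the last $k-2$ coordinates of the answer can be chosen as a definable function of the first two.

By contrast, let $c$ be the center of the cube. The half-spaces $\{x\mid\langle x-c,u\rangle\ge\|u\|^2\}$ with $0<\|u\|<1/2$ form a class of dimension $k$, which one Euclidean query at $c$ identifies.

### 5.2 A Bound for Fixed Metrics

Theorem 10 cannot be strengthened to exact identification of all targets. While one rectangle is identified by two queries [17], two rectangles defeat every fixed continuous metric.

**Example 2.** Let $\mathcal C$ consist of the unions of at most two axis-aligned closed rectangles with nonempty interior in $[0,1]^2$. Then $\mathcal S_d(\mathcal C)=\infty$ for every continuous metric $d$.

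*Proof.* Fix $q$, and let $0<r<1/(2q)$. By compactness, there is $w\in(0,1)$ such that $\|x-y\|\le w$ and $\|x-z\|\ge r$ imply $d(x,y)<d(x,z)$. Answer $q$ queries according to $C=[0,1]\times[0,w]$. Choose an interval $[s,t]\subseteq(0,1)$ with $s<t$ that has distance above $r$ from the first coordinates of all queries and avoids those of all contrastive examples. Let $C'=C\setminus((s,t)\times[0,w])$.

All returned labels are correct for $C'$. Answers to negative queries remain nearest points, since $C'\subseteq C$. Each positive query is within Euclidean distance $w$ of $K_0(C)$, and at distance at least $r$ from $K_0(C')\setminus K_0(C)$. Its answer therefore remains valid too. So both $C$ and $C'$ are in the version space. □

## 6 Sample Complexity of ReLU Networks

An architecture is a directed acyclic graph with $k$ inputs and $U$ units, one of which is the output. Each edge has a weight and each unit a bias; these are the parameters. Each unit forms the corresponding affine combination of its predecessors, and hidden units then apply $\mathrm{ReLU}(u)=\max\{0,u\}$. A network with output $f_\theta$ represents the closure of $\{x\in[0,1]^k\mid f_\theta(x)>0\}$.

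Let $\mathcal N_{k,W}$ contain the concepts of all networks with at most $W$ parameters. The learner does not know the architecture. This class is tame, and its dimension is at most $W$.

**Theorem 17.** *For $1\le k\le W$, both $\mathrm{SD}(\mathcal N_{k,W})$ and $\mathcal S_{\rm dyn}(\mathcal N_{k,W})$ are $\Theta(W^2)$. If $k\ge2$ and $0<\varepsilon<1/(2W^2)$, then the minimum of $\mathcal S_d(\mathcal N_{k,W},\varepsilon)$ over continuous metrics $d$ is also $\Theta(W^2)$. For a fixed architecture with $U$ units, all three quantities are $O(W(U+k))$. The constants are absolute.*

The VC dimension of these networks also has order $W^2$ [1], although their decision boundaries can have exponentially many facets.

The main task is to bound $\mathrm{SD}$. The label of a point depends on polynomial *inequalities* in $\theta$, on which an online learner can be forced to err forever. We choose an order in which predicting a label amounts to predicting a local parity. Apart from a bounded amount of information about $\theta$, this parity depends only on polynomial *equations*.

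Equations can be learned online because each mistake lowers the dimension of a variety (cf. [3, Example 2.9]). The next lemma is a quantitative form of this idea, based on weighted majority [16]. The *zero pattern* of a list of polynomials at $\theta$ records which of them vanish at $\theta$.

**Lemma 18.** *Let $\mathcal T$ be a finite set, let $N,\Delta\ge1$, and let $(\tau^*,\theta^*)\in\mathcal T\times\mathbb C^W$ be unknown. In each round a predictor receives, for every $\tau\in\mathcal T$, a list of at most $N$ polynomials of degree at most $\Delta$ and a Boolean function of their zero pattern. It must predict the value of the function for $\tau^*$ at $\theta^*$, and then sees this value. Some predictor makes at most $\log_{4/3}\big(|\mathcal T|(2N\Delta)^W\big)$ mistakes.*

*Proof.* Keep a list of pairs $(\tau,V)$, where $V\subseteq\mathbb C^W$ is an irreducible variety. Give each pair the weight $\deg(V)(2N\Delta)^{\dim V}$. Start with all pairs $(\tau,\mathbb C^W)$. Each pair votes according to the pattern of those polynomials for $\tau$ that vanish identically on $V$. Predict by weighted majority.

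After a mistake, update each pair that voted wrongly. Let $Q$ be the product of its polynomials that do not vanish identically on $V$, and replace $V$ by the irreducible components of $V\cap\{Q=0\}$. These have smaller dimension. By Bézout's inequality [13], their degrees sum to at most $N\Delta\deg(V)$. The weight of the pair is thus at least halved, and the total weight falls to at most $3/4$ of its value.

If $\theta^*\in V$ and $(\tau^*,V)$ voted wrongly, then some additional polynomial vanishes at $\theta^*$, so $Q(\theta^*)=0$. Hence the list always contains a pair $(\tau^*,V)$ with $\theta^*\in V$, and the total weight stays at least 1. □

A *frame* $L=(z;e_1,\dots,e_k)$ consists of a point and an ordered basis of $\mathbb R^k$. Its $2^k$ *corners* are
$$z+\sum_{j=1}^k s_j\xi^je_j,\qquad s\in\{\pm1\}^k,$$
for sufficiently small $\xi>0$. For any finite hyperplane arrangement, each corner eventually stays in one open chamber. For a finite Boolean combination $P$ of half-spaces, let $J_L(P)$ be the parity of the number of corners in $P$. This is a local, mod 2 version of Hadwiger's flag functionals [12].

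**Lemma 19.** *If $P\subseteq\mathbb R^k$ is a nonempty finite union of bounded open convex polytopes, then some frame has exactly one corner in $P$.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Choose a linear function $\lambda$ that takes distinct values on the vertices of the polytopes, and let $z$ be the vertex of least value. Near $z$, the set $P$ equals $z+K$, where $K$ is a finite union of open polyhedral cones and $\lambda>0$ on $\overline K\setminus\{0\}$. The section $K\cap\{\lambda=1\}$ satisfies the hypothesis in dimension $k-1$. Let $(e_1;e_2,\dots,e_k)$ be a frame for it. The corner
$$z+s_1\xi\Big(e_1+\sum_{j\ge2}s_1s_j\xi^{j-1}e_j\Big)$$
lies in $P$ iff $s_1=1$ and the point in parentheses lies in the section. Exactly one $s$ qualifies. □

**Lemma 20.** *Fix an architecture. Its parameter space can be partitioned into $2^{O(W(U+k))}$ types with the following property. For each frame $L$ there are $2^{O(U+k)}$ polynomials in $\theta$, of degree at most $U$, such that $J_L(C_\theta)$ is determined by the type of $\theta$ and their zero pattern at $\theta$.*

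*Proof.* For an activation pattern $\alpha\in\{0,1\}^{U-1}$, let $R_\alpha$ be the set of points of the cube that have pattern $\alpha$ and positive output. A unit counts as active if its affine combination is positive. The sets $R_\alpha$ are disjoint, and their union equals $C_\theta$ outside finitely many hyperplanes. Thus $J_L(C_\theta)=\sum_\alpha J_L(R_\alpha)\bmod2$.

Each $R_\alpha$ is defined by $m=U+2k+1$ constraints of the form $\ell>0$ or $\ell\ge0$: one for each unit, one for each facet of the cube, and the trivial constraint $1>0$. Each $\ell$ is affine in $x$, and its coefficients are polynomials in $\theta$ of degree at most $U$.

The *type* of $\theta$ lists, for all $\alpha$, the signs of all $(k+1)\times(k+1)$ minors of the $m\times(k+1)$ coefficient matrix. These are at most $2^{U+m}$ polynomials of degree at most $(k+1)U$. Any $N$ real polynomials of degree at most $\Delta$ in $W$ variables have $(O(N\Delta))^W$ sign vectors [10, 22]. This gives the stated number of types.

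Now fix $L$. The *entries* of $\ell$, numbered $0,\dots,k$, are $\ell(z)$ and the differences $\ell(z+e_j)-\ell(z)$. The entries of all constraints are the polynomials in the statement. The *level* of $\ell$ is the index of its first nonzero entry, which we call its *leading entry*. The zero pattern determines all levels, and it tells which $\ell$ vanish identically in $x$.

A constraint of level 0 holds at all corners or at none. A constraint of level $j\ge1$ holds exactly when $s_j$ is the sign of its leading entry. The corners in $R_\alpha$ therefore form a product set in $\{\pm1\}^k$, whose size is odd iff it equals 1. This happens iff

1. every identically vanishing constraint is non-strict;
2. every level $0,\dots,k$ occurs; and
3. constraints of equal level have leading entries of equal sign.

For level 0, Condition 3 uses the constraint $1>0$. The zero pattern decides Conditions 1 and 2.

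If Condition 2 holds, choose one constraint of each level. Their entries form a triangular matrix. The corresponding minor is thus the product of their leading entries, times a nonzero factor that depends only on $L$. Replacing one row by another constraint of the same level multiplies the minor by the ratio of the two leading entries. So the type, together with the levels, decides Condition 3. □

The lower bound uses the bit-extraction technique of [1]; the proof is in the appendix.

**Lemma 21.** *For every power of two $n$, there are $n^2$ disjoint closed slabs in $[0,1]^k$, each of volume $1/(2n^2)$, such that every union of them is represented by a network with $O(n)$ parameters.*

*Proof (of Theorem 17).* Fix an architecture and a finite subclass $F$, with one parameter vector for each concept. Consider the arrangement of all hyperplanes that occur in the constraints for these vectors. Every open chamber inside the cube lies in an atom of $F$, and every atom contains such a chamber. By Remark 3, it suffices to label these chambers. Chambers outside the cube have label 0.

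The self-directed learner applies Lemma 19 to the union of the unlabeled chambers inside the cube. It selects the chamber that contains the exceptional corner. The labels of all other corners are known, so predicting the new label is equivalent to predicting $J_L(C^*)$. By Lemmas 18 and 20, this can be done with $O(W(U+k))$ mistakes in total, regardless of $F$.

For $\mathcal N_{k,W}$, include the architecture in the type. Since $k,U\le W$, there are $2^{O(W^2)}$ architectures, and Lemma 18 gives $\mathrm{SD}(\mathcal N_{k,W})=O(W^2)$. Theorems 4 and 10 yield the remaining upper bounds.

For the lower bounds, apply Lemma 21 with $n=\Theta(W)$ and $n\le W$. The unions of slabs form a finite subclass that realizes every labeling of $n^2$ atoms, so its self-directed complexity is at least $n^2$. Its members differ on sets of volume at least $1/(2W^2)>\varepsilon$, so $\varepsilon$-approximation identifies them. Theorem 14 completes the proof. □

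## 7 Conclusions

The exact identification of thresholds and rectangles in [17] is an instance of a general law. With dynamic metrics, every tame class is identified by finitely many contrastive examples. In fixed ambient dimension, their number is, up to constants, the self-directed complexity plus the number of real degrees of freedom. A single metric attains the same order of upper bound at any prescribed accuracy.

Two gaps remain. The first is the factor $k$ between the dimension terms in Corollary 16, both ends of which occur by Example 1. The second is that Theorem 15 assumes definable metrics, while the metric of Theorem 10 is not constructed definably. We do not know whether a dimension lower bound holds for all continuous metrics. Neither gap affects the bounds for ReLU networks.

Our metrics are designed for the learner, and our learners use exact real answers and unrestricted computation. It would be valuable to know which classes admit efficient learners with comparable sample complexity, and how the bounds change under the perturbed oracles of [20].

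## A Appendix

*Proof (of Lemma 11).* Let $Y$ be a large uniform random sample from $(0,1)^k$. By (O4) and uniform convergence, Property 2 holds with positive probability. Now consider
$$E=\{(y_0,\dots,y_p)\mid y_0,\dots,y_p\in\partial C\text{ for some }C\in\mathcal C\}.$$
By (O1), $\dim\overline E\le p+(p+1)(k-1)<(p+1)k$, so $\overline E$ has measure zero. Almost surely, no tuple of $p+1$ distinct sample points lies in $\overline E$. Fix a sample with both properties. Its finitely many tuples have positive distance from $E$, so Property 1 holds for small $\eta$. For small $\eta$ the balls are also disjoint and contained in $\mathcal X$. □

*Proof (of Lemma 12).* In the supremum norm, $\Lambda$ is compact by the Arzelà–Ascoli theorem. It is convex, and hence connected and locally connected. By the Hahn–Mazurkiewicz theorem, each segment $I_y$ maps continuously onto $\Lambda$. A continuous map from a closed subset of a metric space into a convex subset of a normed space extends to the whole space [8]. We obtain a continuous map $x\mapsto\varphi_x$ from $\mathcal X$ to $\Lambda$ that is surjective on every $I_y$. Define

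$$\rho(x,z)=\min\{1,\ \|x-z\|/\eta+\|\varphi_x-\varphi_z\|_\infty\},\qquad g(x,z)=\varphi_x(z)+\varphi_z(x),$$
$$d(x,z)=\sqrt{\rho(x,z)}\,\big(14+g(x,z)\big).$$

Here $\rho$ is a metric and $|g|\le2$. So $d$ is continuous, symmetric, and zero exactly on the diagonal. Since $\eta\le1$,
$$|g(x,z)-g(x,v)|\le\min\{4,\ \|z-v\|+\|\varphi_z-\varphi_v\|_\infty\}\le4\rho(v,z).$$

For the triangle inequality, put $r_1=\sqrt{\rho(x,v)}$ and $r_2=\sqrt{\rho(v,z)}$. By symmetry, assume $r_2\le r_1\le1$. Then $\sqrt{\rho(x,z)}\le\sqrt{r_1^2+r_2^2}\le r_1+r_2/2$, and therefore
$$d(x,z)\le r_1\big(14+g(x,v)+4r_2^2\big)+8r_2\le d(x,v)+12r_2\le d(x,v)+d(v,z).$$

Finally, choose $a\in I_y$ with $\varphi_a=\varphi$. Every $\varphi_z$ vanishes at $a$, so $d(a,z)=\sqrt{\rho(a,z)}\,(14+\varphi(z))\le14+\varphi(z)$. If $z\notin B_y$, then $\|a-z\|\ge\eta$ and $\rho(a,z)=1$, which gives equality. □

*Proof (of Lemma 13).* We use the quasihyperbolic distance [9]. Fix $c\in\sigma$, and let $D(x)=\operatorname{dist}(x,\mathcal X\setminus\sigma)$. For $x\in\sigma$, let $q(x)$ be the infimum of $\int_\gamma ds/D$ over polygonal paths $\gamma$ from $c$ to $x$ in $\sigma$. Put $\psi=e^{-q}$ on $\sigma$ and $\psi=0$ elsewhere.

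Since $D$ is 1-Lipschitz, $q(x)\ge\ln(D(c)/D(x))$, and so $\psi\le D/D(c)$. At a point of $\sigma$, the pointwise Lipschitz constant of $\psi$ is at most $\psi/D\le1/D(c)$. At all other points the same bound follows from $\psi\le D/D(c)$. As $\mathcal X$ is convex, $\psi$ is Lipschitz.

Clearly $\psi(c)=1$. Let $x\in\sigma\setminus\{c\}$, and take any small closed ball around $x$ whose intersection with $\mathcal X$ lies in $\sigma\setminus\{c\}$. Every path from $c$ to $x$ meets the bounding sphere. The cost of the rest of the path is bounded below by a positive constant that does not depend on the path. Hence some point of the ball has a smaller value of $q$ than $x$, and $x$ is not a local maximum of $\psi$. □

*Proof (of Lemma 21).* Put $t=n^2x_1$. For $0\le i,j<n$, let $T_{ij}$ be the set of points with $ni+j+\frac14<t<ni+j+\frac34$. The slabs are the closures of these sets. Given bits $S_{ij}$, we build a network whose output is positive exactly on the union of the $T_{ij}$ with $S_{ij}=1$.

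The $(1+2\log_2n)$-fold iterate of the tent map $u\mapsto1-|2u-1|$ sends $x_1$ to $2\operatorname{dist}(t,\mathbb Z)$. So $\mu=\operatorname{dist}(t,\mathbb Z)-\frac14$ is computed with $O(1+\log n)$ parameters. It is positive exactly on $\bigcup T_{ij}$.

Let $\gamma=2^{-n-2}$ and $H(u)=(\mathrm{ReLU}(u+\gamma)-\mathrm{ReLU}(u))/\gamma$. Then $H(u)=0$ for $u\le-\gamma$, and $H(u)=1$ for $u\ge0$. With $a_i=\sum_lS_{il}2^{-l-1}$, compute
$$u_0=a_0+\sum_{h=1}^{n-1}(a_h-a_{h-1})H(t-nh),\qquad r=t-n\sum_{h=1}^{n-1}H(t-nh).$$
On $T_{ij}$ we have $u_0=a_i$ and $j+\frac14<r<j+\frac34$. For $l=0,\dots,n-1$, compute
$$\beta_l=H(u_l-\tfrac12),\qquad u_{l+1}=2u_l-\beta_l .$$
On $T_{ij}$ each $u_l$ is a multiple of $2^{-n}$, so induction gives $\beta_l=S_{il}$. Therefore
$$G=\sum_{l=0}^{n-1}\mathrm{ReLU}\big(\beta_l+H(r-l)-H(r-l-1)-1\big)$$
equals $S_{ij}$ on $T_{ij}$.

The quantities $r$ and $u_l$ are nonnegative on every $T_{ij}$, so each can be stored in one ReLU unit without changing its value there. The network thus has $O(n)$ parameters. Its output is $\min\{\mu,G\}=\mu-\mathrm{ReLU}(\mu-G)$, which is positive exactly on the required set. □
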